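# The Core of a Graphical Economy

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the graphical economies of Kakade, Kearns and Ortiz, consumers trade only with their neighbors in a graph, yet all of them take prices as given. We ask on which graphs competition justifies this behavior, in Edgeworth's sense that every allocation in the core is nearly an equilibrium. The answer involves the size $\nu$ of the largest *semi-induced matching* of the graph. Our main results are: (1) in an economy with $n$ consumers, $k$ goods and money, every core allocation is supported by local prices up to a total error of $O(k^2\nu\log^2(n/\nu))$; (2) on every graph some economy has error $\Omega(\nu)$, so with money Edgeworth's conjecture holds exactly when $\nu=o(n)$; (3) without money the conjecture can fail even when $\nu$ is logarithmic in $n$, but it still holds on strong expanders and on random graphs of growing degree. No replication of consumers or neighborhoods is assumed.

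## 1 Introduction

The theory of competitive equilibrium supposes that traders accept the prices they are quoted. The standard defense of this assumption goes back to Edgeworth [1881]. Forget prices, let any group of traders make any deal it likes, and keep the allocations that no group can improve upon. These form the *core*. Edgeworth conjectured that in a large market only the competitive allocations survive. Debreu and Scarf [1963], Aumann [1964] and Anderson [1978] turned the conjecture into theorems.

Those theorems let everyone trade with everyone. Kakade, Kearns and Ortiz [2004] removed this premise. In their *graphical economies*, consumers are the vertices of a graph and goods move only along edges. Equilibria still exist, and the price of a good may differ from one vertex to the next.

The model retains price taking, but the usual defense of it no longer applies. Each vertex posts its own prices and is the only seller in its own markets, so adding consumers adds markets at the same rate. This suggests a question that, to our knowledge, has not been asked:

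*On which graphs is Edgeworth's conjecture true?*

High degree and small diameter are not enough. Take two large cliques joined by a perfect matching, with a good that is plentiful on one side and wanted on the other. Each matched pair controls a private channel of trade, and competition does not determine how its two members split the gains. A collection of such private channels is a *semi-induced matching*. We show that when consumers have money, this is the only obstruction.

Our contributions are the following.

- A core convergence theorem for arbitrary graphs. With money, every core allocation is within $O(k^2\nu\log^2(n/\nu))$ of satisfying the conditions for a graphical equilibrium, summed over all consumers. The bound does not depend on degree or diameter.
- A lower bound of $\Omega(\nu)$ on *every* graph. Together the two bounds characterize the graph sequences on which the core converges. At least one logarithm in the upper bound is necessary.
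- A proof that money is essential to this characterization. We give barter economies with three goods and $\nu\le\log_2(n+1)$ whose cores contain allocations that treat identical consumers very differently, throughout the population.
- A convergence theorem for barter on graphs in which any two large sets are joined by an edge. It needs only the original assumptions of the graphical model.

## 2 A Brief History of Core Convergence

Debreu and Scarf [1963] proved convergence for replicas of a fixed economy, and Aumann [1964] proved exact equivalence for a continuum of traders. The closest ancestor of our work is the theorem of Anderson [1978]. It gives every core allocation of a classical economy a price vector at which the total violation of the equilibrium conditions is $O(k)$, independently of $n$. We adopt his measure of violation. Barman and Echenique [2020] give a quantitative version for small coalitions.

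Anderson's proof rounds a fractional coalition to a real one, giving up one consumer for each commodity. A graphical economy has $nk$ commodities, so that argument yields nothing here. Work on large commodity spaces has long emphasized that competition needs thick markets, or many more agents than commodities (Rustichini and Yannelis [1991], Ostroy and Zame [1994], Anderson and Zame [1997]). Our results say what thickness means for a finite trade network.

Some special networked markets are well understood. Core and equilibrium coincide in the assignment game (Shapley and Shubik [1971]), but not in general when traders have several partners (Sotomayor [1992]). They converge under replication in linear production games (Owen [1975]). Kirman et al. [1986] use a random graph to limit which coalitions can form in an otherwise classical economy. Whitmeyer [1997] argues that equilibrium analysis of an exchange network presumes many actors at each position. We find that one actor per position can suffice. Later work on graphical economies has treated price variation in random networks (Kakade et al. [2004]) and resale (Andrade et al. [2021]), assuming price taking in both cases.

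Our main proof borrows fractional coalitions from Aubin [1979] and the Gaussian form of partial coloring from Gluskin [1989] and Giannopoulos [1997]. Its new step is to use the path cover theorem of Gallai and Milgram [1960] to reroute trade while the coalition is being rounded.

## 3 Coalitions in Graphical Economies

A graphical economy has $k$ goods and an undirected graph $G$ on a set $V$ of $n$ consumers. We assume $G$ has at least one edge. The neighborhood $N(i)$ consists of $i$ and the vertices adjacent to it, and $N(T)=\bigcup_{i\in T}N(i)$. The word *adjacent* always refers to distinct vertices.

Consumer $i$ has an endowment $e^i\in\mathbb R^k_+$ and a utility function $u_i$. She obtains a bundle $x^{ij}\ge0$ from each $j\in N(i)$ and consumes $x^i=\sum_j x^{ij}$. The standing assumptions of Kakade, Kearns and Ortiz are these.

**Assumption I:** Each $u_i$ is continuous, quasi-concave and strictly increasing.

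**Assumption II:** Each $e^i_h$ is positive.

We write $e_-$ and $e_+$ for the smallest and largest of the $e^i_h$.

An *allocation for a coalition* $S\subseteq V$ distributes the endowment of each $j\in S$ among the members of $N(j)\cap S$. Unneeded goods can always be left with their owner. An *allocation* is an allocation for $V$. A nonempty coalition *blocks* an allocation if some allocation for that coalition makes all its members strictly better off. The *core* is the set of unblocked allocations.

A *price system* $P$ assigns a vector $p^i\in\mathbb R^k_+$ to each consumer. Her wealth is $w_i=p^i\cdot e^i$, and the best price at which she can buy good $h$ is $m^i_h=\min_{j\in N(i)}p^j_h$. Any allocation $y$ for a coalition $S$ satisfies

$$\sum_{i\in S}m^i\cdot y^i\le\sum_{i\in S}w_i. \tag{1}$$

A *graphical equilibrium* is an allocation and a price system at which each consumer maximizes utility within her budget. By (1), equilibrium allocations lie in the core. Our subject is the converse.

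Fix an allocation $x$ and a price system $P$. Let $C_i$ be the cost of what $i$ receives, and $E_i$ the least she would need in order to do better:

$$C_i=\sum_j p^j\cdot x^{ij},\qquad E_i=\inf\{m^i\cdot y: u_i(y)>u_i(x^i)\}.$$

**Definition 1.** *The* competitive gap *of the allocation at $P$ is*

$$\mathrm{Gap}(P)=\sum_{i\in V}\big(|C_i-w_i|+|E_i-w_i|\big).$$

The first term measures how far budgets are from balancing, and the second how far consumers are from optimizing. Both vanish at a graphical equilibrium. Local markets clear exactly in any allocation.

**Lemma 1.** *(Surplus Bound)* $\mathrm{Gap}(P)\le4\sum_i(w_i-E_i)^+$.

*Proof.* Monotonicity gives $E_i\le C_i$, and clearing gives $\sum_iC_i=\sum_iw_i$. Hence $\sum_i|C_i-w_i|=2\sum_i(w_i-C_i)^+\le2\sum_i(w_i-E_i)^+$. Also $\sum_i(w_i-E_i)\ge0$, so $\sum_i|w_i-E_i|\le2\sum_i(w_i-E_i)^+$. □

## 4 Core Convergence with Money

In this section an allocation also specifies money transfers $t_i$ that sum to zero, and money has price 1 everywhere. We keep Assumption II and replace Assumption I by the following.

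**Assumption III:** (Money) The payoff of consumer $i$ is $\pi_i=v_i(x^i)+t_i$. The valuation $v_i:\mathbb R^k_+\to[0,1]$ is concave, nondecreasing and 1-Lipschitz in each coordinate. Endowments satisfy $e_+\le1$.

Any uniform bounds on values, marginal values and endowments take this form after a change of units. On a connected graph, this model is a graphical economy with one additional, abundant good that moves along edges like any other (Section 7.4).

Let $W(S)$ be the largest total valuation of an allocation for $S$. An allocation is in the core exactly when $\sum_{i\in S}\pi_i\ge W(S)$ for all $S$. The best payoff that $i$ can afford at prices $P$ is

$$D_i(P)=p^i\cdot e^i+\sup_{y\ge0}\big(v_i(y)-m^i\cdot y\big).$$

Money is now counted in $C_i$ and $E_i$, and Lemma 1 holds with the same proof. From the definitions and (1),

$$w_i-E_i=D_i(P)-\pi_i,\qquad W(S)\le\sum_{i\in S}D_i(P). \tag{2}$$

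**Definition 2.** *A* semi-induced matching *of size $r$ consists of $2r$ distinct vertices $a_1,\dots,a_r,b_1,\dots,b_r$ such that $a_s$ is adjacent to $b_t$ if and only if $s=t$. Edges among the $a$'s and among the $b$'s are unrestricted. We write $\nu=\nu(G)$ for the largest such $r$.*

Note that $1\le\nu\le n/2$. Throughout, $\Lambda=\log_2(n/\nu)\ge1$.

**Theorem 1.** *(Graphical Core Convergence) Under Assumptions II and III, every core allocation has a price system $P$ with*

$$\mathrm{Gap}(P)=O\big(k^2\,\nu\log^2(n/\nu)\big),$$

*where the implied constant is absolute.*

**Theorem 2.** *(Bilateral Monopoly) On every graph there is a one-good economy satisfying Assumptions II and III, with $e_-=\nu/(2n)$, that has a core allocation with $\mathrm{Gap}(P)\ge3\nu/32$ for all $P$.*

Say that a sequence of graphs is *competitive* if, for each fixed $k$, the per capita gap $\inf_P\mathrm{Gap}(P)/n$ tends to zero uniformly over all core allocations of all economies satisfying Assumptions II and III. Since $x\log^2(1/x)\to0$ as $x\to0$, the two theorems answer our question for these economies.

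**Corollary 1.** *A sequence of graphs is competitive if and only if $\nu=o(n)$.*

The upper bound cannot be improved to $O(\nu)$, as we show in Section 7.2.

**Proposition 1.** *There are one-good economies satisfying Assumptions II and III, with $\nu$ and $n/\nu$ both arbitrarily large, that have a core allocation with $\mathrm{Gap}(P)=\Omega(\nu\log(n/\nu))$ for all $P$.*

We look at some networks before turning to the proofs.

### 4.1 Competitive and Uncompetitive Networks

Graphs of bounded degree without isolated vertices are never competitive, since a greedy choice gives $\nu=\Omega(n)$. Neither are hypercubes: the edges in the first direction whose other coordinates have even parity give $\nu\ge n/4$. The two matched cliques of the introduction have degree $n/2$, diameter 2 and $\nu=n/2$.

Complete graphs have $\nu=1$. If each vertex of a graph on $q$ vertices is replaced by any number of copies, then $\nu\le q$, since two copies of one vertex cannot both be among the $a$'s. The copies need not share tastes or endowments.

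Copies are not needed at all. Place consumers on a line and join those within distance $d$. In a block of $d$ consecutive vertices, at most one $a_t$ has its partner to its right and at most one has its partner to its left. So $\nu\le2\lceil n/d\rceil$, and the per capita gap is $O(k^2\log^2d/d)$ however long the line is.

Finally, let $\beta=\beta(G)$ be the largest $r$ such that some two disjoint sets of $r$ vertices have no edge between them. Such a pair is a *bipartite hole* (McDiarmid and Yolov [2017]). Splitting a semi-induced matching in half shows that $\nu\le2\beta+1$.

In a random graph of average degree $d$, a union bound gives $\beta=O(n\log d/d)$ with high probability. These graphs are therefore competitive whenever $d\to\infty$, however slowly. In a $d$-regular graph whose nontrivial eigenvalues are at most $\theta d$ in absolute value, the expander mixing lemma gives $\beta\le\theta n$. This covers Ramanujan graphs of large girth and growing degree. Competition can thus force price taking even when no two consumers have more than one trading partner in common.

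### 4.2 Proof of the Lower Bound

Take a semi-induced matching of size $\nu$, and put $\eta=\nu/(2n)\le1/4$. Each $a_t$ owns one unit of the good, and everyone else owns $\eta$. Each $b_t$ has valuation $\min(y/2,1)$, and everyone else has valuation zero.

Choose an allocation of the good that attains $W(V)$, and let $P^*$ be Lagrange multipliers for the supply constraints. Then $\sum_iD_i(P^*)=W(V)$, and each consumer's purchases are optimal at $P^*$. No price exceeds $1/2$, since every unit is taken by someone.

Let $I$ be the set of $t$ for which $b_t$ consumes less than two units. Any other $b_t$ takes at least one unit from the small endowments, which total at most $\nu/2$. So $|I|\ge\nu/2$. For $t\in I$, every price in $N(b_t)$ equals $1/2$, since otherwise $b_t$ would buy more. Hence $D_{a_t}(P^*)=1/2$ and $D_{b_t}(P^*)=\eta/2$.

Now give the seller's payoff to the buyer. Set

$$\pi_{a_t}=0,\qquad\pi_{b_t}=(1+\eta)/2\qquad(t\in I),$$

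and $\pi_i=D_i(P^*)$ for everyone else. These payoffs sum to $W(V)$, so suitable transfers realize them.

To see that they lie in the core, take any coalition $S$. Form $P^S$ from $P^*$ by lowering the price of $a_t$ to zero whenever $t\in I$ and $b_t\notin S$. Because the matching is semi-induced, no member of $S$ who values the good is adjacent to such an $a_t$. So within $S$ the only change is that $D_{a_t}$ falls to zero for these $t$. Comparing pair by pair gives $\sum_{i\in S}D_i(P^S)\le\sum_{i\in S}\pi_i$, and by (2) the coalition does not block.

Finally, take any $P$ and $t\in I$, and let $p$ be the price of $a_t$. Then $D_{a_t}(P)-\pi_{a_t}=p$. Since $b_t$ may buy two units at this price, $D_{b_t}(P)-\pi_{b_t}\ge1-2p-5/8$. The pair contributes at least $p+(3/8-2p)^+\ge3/16$ to the gap, which proves Theorem 2. □

### 4.3 Proof of Graphical Core Convergence

Fix a core allocation with payoffs $\pi$. We first show that a large gap yields a profitable *fractional* coalition, in which consumer $i$ takes part with weight $\lambda_i\in[0,1]$. We then round it to a real coalition with little loss.

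**Lemma 2.** *(Fractional Coalitions) Let $\mathrm{OPT}$ be the maximum of*

$$\sum_i\lambda_i\big(v_i(f^i/\lambda_i)-\pi_i\big),\qquad f^i=\sum_{j\in N(i)}f^{ij},$$

*over $\lambda\in[0,1]^V$ and $f^{ij}\ge0$ with $\sum_if^{ij}\le\lambda_je^j$ for all $j$. Terms with $\lambda_i=0$ are zero. Then some $P$ has $\mathrm{Gap}(P)\le4\,\mathrm{OPT}$.*

*Proof.* The objective is concave and continuous, and the feasible set is compact. By Assumption II, the supply constraints are strict at $\lambda=\mathbf 1$, $f=0$. So there are multipliers $P\ge0$ for which the supremum of the Lagrangian equals $\mathrm{OPT}$. Maximizing the Lagrangian over $f$ gives $\sum_i\lambda_i(D_i(P)-\pi_i)$. Maximizing over $\lambda$ then gives $\sum_i(D_i(P)-\pi_i)^+$. Apply (2) and Lemma 1. □

Let $(\lambda^*,f)$ be optimal. Split the bundle $f^i/\lambda_i^*$ into the part $o^i=f^{ii}/\lambda_i^*$ that $i$ keeps from her own endowment and the *demand* $d^i$ that she obtains from others. If $\lambda^*_i=0$, take both to be zero. Her *supply* to others is $s^i=e^i-o^i\ge0$.

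Whenever $d^i_h>n/\nu$, reset $d^i_h$ to zero. Since $\sum_i\lambda_i^*d^i_h\le n$, this affects consumers of total weight at most $k\nu$, and each loses at most 1 in value. With $c_i=v_i(o^i+d^i)-\pi_i$ we therefore have

$$\sum_i\lambda_i^*c_i\ge\mathrm{OPT}-k\nu. \tag{3}$$

From now on the bundles are fixed and only the weights vary. Some demand may then go unmet, and we charge for it as follows. The *scale* of a positive number $a$ is the integer power of two $\delta$ with $\delta<a\le2\delta$. Let $\omega^i_h=\min(1,1/\delta)$, where $\delta$ is the scale of $d^i_h$, and let $\omega^i_h=1$ if $d^i_h=0$.

For demand weights $\lambda\ge0$ and supply weights $\lambda'\ge0$, the *shortfall* in good $h$ is

$$\Delta_h(\lambda,\lambda')=\min\Big\{\sum_i\omega^i_hr_i\;:\;\sum_jg_{ij}+r_i=\lambda_id^i_h,\quad\sum_ig_{ij}\le\lambda'_js^j_h,\quad g,r\ge0\Big\}.$$

Here $g_{ij}$ is the amount shipped from $j$ to $i$, and is defined only for adjacent pairs. The function $\Delta_h$ is convex. Since $\omega^i_hd^i_h\le2$, $\omega^i_h\le1$ and $s^j_h\le1$, it is 2-Lipschitz in $\lambda$ and 1-Lipschitz in $\lambda'$ for the $\ell_1$ norm. Put

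$$F(\lambda)=\sum_i\lambda_ic_i-\sum_h\Delta_h(\lambda,\lambda).$$

A consumer who misses $r$ of the $d=d^i_h$ units she demands loses at most $r$ by the Lipschitz condition. She also loses at most $r/d$, by concavity and $0\le v_i\le1$. So she loses at most $\omega^i_hr$. Applying this one good at a time shows that $F(\mathbf 1_S)\le W(S)-\sum_{i\in S}\pi_i$. There is no shortfall at $\lambda^*$. The core condition and (3) now give

$$F(\mathbf 1_S)\le0\ \text{ for every }S\subseteq V,\qquad F(\lambda^*)\ge\mathrm{OPT}-k\nu. \tag{4}$$

The graph enters the rounding through the next lemma. However consumers choose partners, they can be lined up in a few queues so that each has access to the partner of the one before.

**Lemma 3.** *(Path Cover) Suppose each $i$ in a set $X\subseteq V$ has a partner $\sigma(i)$, which is either a vertex adjacent to $i$ or the symbol $*$. For distinct $i,i'\in X$, draw an arc $i\to i'$ if $\sigma(i)=*$ or $\sigma(i)$ is adjacent to $i'$. Then $X$ can be partitioned into at most $3\nu$ directed paths.*

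*Proof.* By the theorem of Gallai and Milgram [1960], the vertices of a digraph with independence number $\alpha$ can be partitioned into at most $\alpha$ directed paths. Let $I$ be an independent set with $|I|\ge2$. No member has partner $*$, and for $i,i'\in I$ the vertex $\sigma(i)$ is adjacent to $i'$ only if $i=i'$. Thus $\sigma$ is injective on $I$, and each pair $\{i,\sigma(i)\}$ meets at most two of the others. At least a third of the pairs can be chosen pairwise disjoint, and these form a semi-induced matching. So $|I|\le3\nu$. □

Changes in demand or supply can be passed along these paths, with a loss only at their ends. This lets us move many weights at once, at a cost that does not depend on how many we move.

**Lemma 4.** *(Perturbation) Let $\lambda\in[0,1]^V$ and $\mu>0$, and let $U$ be a nonempty set with $\mu\le\lambda_i\le1-\mu$ for all $i\in U$. There is a vector $z$ supported on $U$ with*

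$$\|z\|_\infty\le\mu/8,\qquad\|z\|_2^2\ge2^{-13}\mu^2|U|/k,$$

*such that for every good $h$ and both signs,*

$$\Delta_h(\lambda\pm z,\lambda\pm z)\le\Delta_h(\lambda,\lambda)+4\mu\nu\Lambda.$$

The proof is in Section 7.1. A potential function now turns these perturbations into a full rounding.

**Lemma 5.** *(Rounding) Some $S\subseteq V$ has $F(\mathbf 1_S)\ge F(\lambda^*)-2^{22}k^2\nu\Lambda^2-3k\nu$.*

*Proof.* Let $\phi(x)=\sqrt{x(1-x)}$, $\Phi(\lambda)=\sum_i\phi(\lambda_i)$ and $A=2^{22}k^2\nu\Lambda$. Choose $\lambda\in[0,1]^V$ to maximize the continuous function

$$\Psi(\lambda)=F(\lambda)-A\ln\big(\nu+\Phi(\lambda)\big).$$

We claim that $\Phi(\lambda)\le\nu$. Suppose not. For $\mu\in\{1/2,1/4,\dots\}$ let $U_\mu=\{i:\mu\le\min(\lambda_i,1-\lambda_i)<2\mu\}$. We have $\Phi(\lambda)\le\sum_\mu\sqrt{2\mu}\,|U_\mu|$ and $\sum_\mu\mu=1$. So some $\mu$ satisfies $\sqrt{2\mu}\,|U_\mu|\ge\mu\Phi(\lambda)$. Apply Lemma 4 to this $U_\mu$, and move to $\lambda+z$ or $\lambda-z$ with equal probability.

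The linear part of $F$ is unchanged in expectation, so $F$ falls by at most $4k\mu\nu\Lambda$ in expectation.

For $i\in U_\mu$ and $|x-\lambda_i|\le\mu/8$ we have $\phi(x)^2\le17\mu/8$. Hence $\phi''(x)=-1/(4\phi(x)^3)\le-1/(16\mu^{3/2})$, and the expected decrease in $\Phi$ is at least

$$\frac{\|z\|_2^2}{32\mu^{3/2}}\ge\frac{2^{-18}\sqrt\mu\,|U_\mu|}{k}\ge\frac{2^{-19}\mu\,\Phi(\lambda)}{k}.$$

Since the logarithm is concave and $\Phi(\lambda)>\nu$, the expected decrease in $A\ln(\nu+\Phi)$ is strictly greater than $2^{-20}A\mu/k=4k\mu\nu\Lambda$. So $\Psi$ increases in expectation. This contradiction proves the claim.

Comparing $\Psi(\lambda)$ with $\Psi(\lambda^*)$ and using $\nu+\Phi(\lambda^*)\le n$ gives $F(\lambda)\ge F(\lambda^*)-A\Lambda$. Now put each $i$ in $S$ with probability $\lambda_i$. Then

$$\mathbb E\|\mathbf 1_S-\lambda\|_1=2\sum_i\phi(\lambda_i)^2\le\Phi(\lambda)\le\nu.$$

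The linear part of $F$ is again unchanged in expectation, so the Lipschitz bounds give $\mathbb E\,F(\mathbf 1_S)\ge F(\lambda)-3k\nu$. □

By (4) and Lemma 5, $\mathrm{OPT}\le2^{22}k^2\nu\Lambda^2+4k\nu$. Theorem 1 follows from Lemma 2. □

## 5 Core Convergence under Barter

We now return to Assumptions I and II alone. Prices have no natural unit, so we measure the *relative gap* $\mathrm{Gap}(P)/\sum_iw_i$ at nonzero price systems.

### 5.1 Exploitation at a Distance

The Wealth Propagation Lemma of Kakade, Kearns and Ortiz leaves room for wealth to decay exponentially with distance in the graph. Such decay creates a second obstruction to competition. One consumer can hold a constant share of all wealth despite having an ordinary endowment. She can then collect tribute from consumers far away, much as a large trader exploits small ones in Shitovitz [1973].

Call two consumers *twins* if they have the same endowment, utility function and neighborhood. At a graphical equilibrium twins charge the same prices, and so obtain the same utility.

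**Theorem 3.** *(Failure under Barter) For infinitely many $n$ there is a three-good economy satisfying Assumptions I and II, with $\nu\le\log_2(n+1)$ and with utilities and endowments drawn from a fixed finite list, that has a core allocation with the following properties:*

- *The relative gap is at least $1/2000$ at every nonzero price system.*
- *All consumers but one are divided into pairs of twins, and in each pair one twin receives $4/3$ times the bundle of the other.*

*Proof.* Fix $L\ge2$. The graph has levels $0,\dots,L$. Level $t$ is a clique of $2^t$ consumers, and consecutive levels are completely joined. Then $n=2^{L+1}-1$ and $\nu\le L+1$. Index the goods by residues modulo 3, and write vectors at level $t$ in the order (good $t+1$, good $t$, good $t-1$). In these coordinates every endowment is $(1,336,1)$.

*The allocation.* Each consumer at level $t$ sends 256 units of good $t$ and her unit of good $t+1$ to level $t-1$. She sends the other 80 units of good $t$ to level $t+1$, and her unit of good $t-1$ stays at level $t$. Anything addressed to a nonexistent level also stays. The average bundles received are

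$$\bar x^0=(513,256,3),\qquad\bar x^t=(512,0,43)\ \ (0<t<L),\qquad\bar x^L=(0,80,41).$$

The consumer at level 0 gets $\bar x^0$. At every other level, half the consumers get $\frac87\bar x^t$ and half get $\frac67\bar x^t$.

*The utilities.* For $\theta\in\{4,16\}$, let $P_\theta$ have prices $(\theta^{-1},1,\theta)$ at level 0 and $\theta^{-t}(\theta^2,1,\theta)$ at level $t\ge1$. The best available prices are

$$m^t_\theta=\theta^{-t}(\theta^{-1},1,\theta)\ \ (t<L),\qquad m^L_\theta=\theta^{-L}(\theta^2,1,\theta).$$

Every shipment above is made at the recipient's best price. Following the construction of Afriat [1967], give level $t$ the utility function

$$u_t(y)=\min_{\theta\in\{4,16\}}\frac{m^t_\theta\cdot y}{m^t_\theta\cdot\bar x^t}.$$

It is concave and strictly increasing. The factors $\theta^{-t}$ cancel, so only finitely many utility functions occur as $L$ varies. Any bundle that $i$ prefers to $x^i$ costs strictly more than $x^i$ at her best prices, under both price systems.

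*The allocation is in the core.* For levels $t\ge1$, the relevant values in units of $\theta^{-t}$ are:

| | wealth | cost of $\bar x^t$, $t<L$ | cost of $\bar x^L$ |
|---|---|---|---|
| $\theta=4$ | 356 | 300 | 244 |
| $\theta=16$ | 608 | 720 | 736 |

Note that $\frac87\cdot300<356$ and $\frac67\cdot720>608$. So outside level 0, the quantity $w_i-m^i\cdot x^i$ is positive under $P_4$ and negative under $P_{16}$. Under either system it sums to zero over $V$, because all shipments are made at best prices.

If $S$ blocks, then by (1) this quantity has a positive sum over $S$ under both systems. That is impossible under $P_4$ if $S$ contains level 0, and impossible under $P_{16}$ if it does not.

*The gap is large.* Take any $P$ and put $\Gamma=\mathrm{Gap}(P)$. Since $E_i\le m^i\cdot x^i$,

$$\Gamma\ge\sum_i(w_i-m^i\cdot x^i)^+. \tag{5}$$

All consumers at level $t$ have the same best prices $m^t$. Let $B_t=2^tm^t\cdot\bar x^t$ and $B=\sum_{t\ge1}B_t$. Let $\underline w_t$ be the total wealth that level $t$ would have if each price were lowered to the minimum for that good within the level. This lowering changes no $m^t$, so (1) gives $B_0+B\le\sum_t\underline w_t$.

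In (5), keep half of the term for level 0 and the terms of the poorer twins. This gives

$$\Gamma\ge\tfrac12(\underline w_0-B_0)+\tfrac12\sum_{t\ge1}\big(\underline w_t-\tfrac67B_t\big)\ge B/14.$$

By (5) again, the wealth outside level 0 is at most $\Gamma+B\le15\Gamma$. Each of the two consumers $i$ at level 1 satisfies $m^0\le p^i$ and $\bar x^0\le256e^i$, good by good. Hence $B_0\le128\cdot15\Gamma$. Total wealth is therefore at most $\Gamma+B+B_0\le1935\,\Gamma$. □

### 5.2 Networks without Large Holes

The graphs of Theorem 3 have bipartite holes of linear size. Excluding these restores convergence, and a single price vector then serves the whole network.

**Theorem 4.** *(Convergence under Barter) Under Assumptions I and II, every core allocation has a nonzero price system, the same at all vertices, with relative gap at most*

$$68\,k\left(\frac{e_+}{e_-}\right)^2\frac{\beta+1}{n}.$$

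The proof is in Section 7.3. Fix $k$ and $e_+/e_-$. For complete graphs $\beta=0$, and we recover the $1/n$ rate of Anderson [1978]. For random graphs of average degree $d$ the rate is $O(\log d/d)$.

If one price vector is to serve everywhere, the condition $\beta=o(n)$ is also necessary. Take a hole with sides $A,B$ of size $\beta\ge1$. Give its members the endowment $(1,1)$, with utility $2y_1+y_2$ in $A$ and $y_1+2y_2$ in $B$. Give everyone else $\beta/(6n)$ of each good. Let $p_1+p_2=1$, and by symmetry assume $p_1\le1/2$. In any allocation the total utility of $A$ is at most $7\beta/2$, so $\sum_{i\in A}E_i\le7\beta/8$. The wealth of $A$ is $\beta$, and total wealth is at most $13\beta/6$. The relative gap therefore exceeds $1/18$, and $e_+/e_-$ is bounded when $\beta=\Omega(n)$.

## 6 Open Problems on Competition in Networks

We close with three questions that our results leave open.

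**The Exact Rate.** With money and fixed $k$, the worst gap for given $n$ and $\nu$ lies between the orders $\nu\log(n/\nu)$ and $\nu\log^2(n/\nu)$. We do not know the true order, or whether the factor $k^2$ can be reduced to $k$.

**A Characterization for Barter.** Theorem 3 shows that $\nu$ does not decide convergence to local prices under barter, and Theorem 4 gives only a sufficient condition for it. A full answer must also account for how wealth can concentrate in the graph.

**Resale.** In the model of Andrade et al. [2021], a credit bound interpolates between graphical and classical economies. How much credit makes a graph with a large semi-induced matching competitive?

## 7 Appendix: Remaining Proofs

### 7.1 Proof of Lemma 4

We use three facts about a centered Gaussian measure $\gamma$.

1. *Log-concavity* (Prékopa [1971]). For convex sets $Q_1,\dots,Q_r$ and positive weights $\theta_q$ summing to one, the Minkowski average satisfies $\gamma(\sum_q\theta_qQ_q)\ge\prod_q\gamma(Q_q)^{\theta_q}$.
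2. *Correlation* (Royen [2014]; see Latała and Matlak [2015]). For closed convex sets $K,K'$ symmetric about the origin, $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.
3. *Confinement.* Take $\ell$ independent centered Gaussians, each of variance at most $\rho^2$. All their partial sums lie in $[-a,a]$ with probability at least $\exp(-2\rho^2\ell/a^2)$.

For the third fact, realize the partial sums as values of a Brownian motion $B$ at times in $[0,T]$, where $T=\rho^2\ell$. The martingale $e^{2t/a^2}\cos(2B_t/a)$ starts at 1 and reaches zero before $|B|$ reaches $a$. Stopping it at its first zero gives $1\le e^{2T/a^2}\Pr(\text{not stopped by time }T)$.

Let $\gamma$ be the law of independent $N(0,\rho^2)$ coordinates indexed by $U$, with $\rho=\mu/(20\sqrt k)$. For each good we construct two convex sets of large measure. One consists of tolerable changes in the demand weights, and the other of tolerable changes in the supply weights.

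Fix a good and drop its index, writing $d_i,s_i,\omega_i,\Delta$. Let $(g,r)$ attain $\Delta(\lambda,\lambda)$.

**Changing demand.** Treat unmet demand as shipped by a fictitious seller $*$, so that $g_{i*}=r_i$. Let $X=\{i\in U:d_i>0\}$. Each $i\in X$ independently draws a partner, choosing $\sigma(i)=j$ with probability $g_{ij}/(\lambda_id_i)$, where $j$ may be $*$.

Let $g^\sigma$ be the flow in which each $i\in X$ receives a single *parcel* of $\mu d_i$ units from $\sigma(i)$. For $i\in X$ we have $\mathbb E\,g^\sigma_{ij}=(\mu/\lambda_i)g_{ij}\le g_{ij}$. Thus

$$g=g^0+\mathbb E\,g^\sigma\qquad\text{with }g^0\ge0.$$

Split $X$ into classes according to the scale $\delta$ of $d_i$. For each outcome $\sigma$, use Lemma 3 to partition every class into at most $3\nu$ paths. Let $Q_\sigma$ be the set of $z\in\mathbb R^U$ such that on each path $i_1\to\dots\to i_\ell$, of scale $\delta$,

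$$\Big|\sum_{q\le t}z_{i_q}d_{i_q}\Big|\le\frac{\mu\delta}{2}\qquad(t=1,\dots,\ell). \tag{6}$$

Given $z\in Q_\sigma$, we modify $g^\sigma$ along each path. Put

$$\tau_t=\frac{\mu\delta}2-\sum_{q\le t}z_{i_q}d_{i_q}\in[0,\mu\delta]\qquad(t=0,\dots,\ell).$$

For $t\ge1$, remove $\tau_t$ units from the parcel of $i_t$, which holds more than $\mu\delta$. If $t<\ell$, have $\sigma(i_t)$ ship these units to $i_{t+1}$ instead, as the arc permits. Finally, give $i_1$ an extra $\tau_0$ units from $*$.

The amount received by $i_t$ changes by $\tau_{t-1}-\tau_t=z_{i_t}d_{i_t}$, and no real seller ships more than before. The rate $\omega_i$ is constant on a class, so redirecting units from $*$ costs nothing. The charge therefore rises by at most $\frac\mu2\min(\delta,1)$ per path. All scales are below $n/\nu$, so $\sum_\delta\min(\delta,1)\le2+\Lambda\le3\Lambda$. The total rise is at most $5\mu\nu\Lambda$.

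Let $K=\sum_\sigma\Pr(\sigma)\,Q_\sigma$. This is a symmetric polyhedron, and each $z\in K$ has the form $\mathbb E\,z^\sigma$ with $z^\sigma\in Q_\sigma$. Modify each $g^\sigma$ according to $z^\sigma$, take the average, and add $g^0$. In the resulting flow each $i$ receives $(\lambda_i+z_i)d_i$, counting units from $*$, and no real seller ships more than in $g$. Hence

$$\Delta(\lambda+z,\lambda)\le\Delta(\lambda,\lambda)+5\mu\nu\Lambda\qquad(z\in K,\ \|z\|_\infty\le\mu). \tag{7}$$

To bound the measure of $K$, divide (6) by $2\delta$. It then confines to $[-\mu/4,\mu/4]$ the partial sums of Gaussians of variance at most $\rho^2$. The paths are disjoint, so Fact 3 gives

$$\gamma(Q_\sigma)\ge\exp(-32\rho^2|U|/\mu^2)=\exp(-0.08|U|/k).$$

By Fact 1, the same bound holds for $\gamma(K)$.

**Changing supply.** Now treat idle stock as shipped to a fictitious buyer $*$, so that $g_{*j}=\lambda_js_j-\sum_{i\in V}g_{ij}$. Each $j\in U$ with $s_j>0$ chooses $\sigma(j)=i$ with probability $g_{ij}/(\lambda_js_j)$, where $i$ may be $*$. Her parcel consists of $\mu s_j$ units sent to $\sigma(j)$. As before, $g$ is a nonnegative flow plus the expected parcels.

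Form classes by the scale of $s_j$. Define the paths $j_1\to\dots\to j_\ell$, the sets $Q_\sigma$ and the numbers $\tau_t$ as above, with $s$ in place of $d$. For $t\ge1$, seller $j_t$ stops shipping $\tau_t$ units of her parcel. If $t<\ell$, seller $j_{t+1}$ ships them to $\sigma(j_t)$ in her place. Seller $j_1$ adds $\tau_0$ to her idle stock.

The total shipped by $j_t$, including idle stock, changes by $z_{j_t}s_{j_t}$. Only the last $\tau_\ell\le\mu\delta$ units on each path go undelivered, and we add them to unmet demand. All scales are now at most $1/2$, so the charge rises by at most $3\mu\nu$. Averaging gives a symmetric polyhedron $K'$ with $\gamma(K')\ge\exp(-0.08|U|/k)$ and

$$\Delta(\lambda,\lambda+z)\le\Delta(\lambda,\lambda)+3\mu\nu\qquad(z\in K',\ \|z\|_\infty\le\mu). \tag{8}$$

**Combining the goods.** Intersect the $2k$ sets just constructed with the cube $[-\mu/4,\mu/4]^U$. By Fact 3 with $\ell=1$, the cube also has measure at least $\exp(-0.08|U|/k)$. By Fact 2, the intersection has measure at least $\exp(-0.24|U|)$.

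On the other hand, Markov's inequality applied to $\exp(-3\|z\|_2^2/(2\rho^2))$ gives

$$\gamma\big(\|z\|_2^2\le\rho^2|U|/4\big)\le e^{3|U|/8}\,2^{-|U|}<\exp(-0.3|U|).$$

So the intersection contains a point $z'$ with $\|z'\|_2^2>\mu^2|U|/(1600k)$, and by symmetry it contains $-z'$. The vector $z=z'/2$ has the required norms. The point $(\lambda\pm z,\lambda\pm z)$ is the midpoint of $(\lambda\pm z',\lambda)$ and $(\lambda,\lambda\pm z')$. Convexity of $\Delta$, together with (7) and (8), completes the proof. □

### 7.2 Proof of Proposition 1

For $s=1,\dots,L$, take a block of $4^s$ sellers with zero valuation and a buyer $b_s$ adjacent to all sellers in blocks $1,\dots,s$. Everyone owns one unit. Put $q_s=4^{-s}/2$, and give $b_s$ the valuation $\min(q_sy,1)$. The sets of sellers adjacent to the buyers are nested, so each side of a semi-induced matching contains at most one buyer. Hence $\nu\le2$.

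Let $b_s$ take all of block $s$ and pay each of its sellers $q_s/4$. Her payoff is $3/8+q_s\le1/2$.

Given a coalition $S$, price the unit of $b_s$ at $q_s$. Price block $s$ at $q_s$ if $b_s\in S$, and at $q_s/4=q_{s+1}$ otherwise. A buyer $b_s\in S$ then sees no price below $q_s$, so $D_{b_s}=\pi_{b_s}-3/8$. Her sellers together have $\sum(D_i-\pi_i)\le3/8$. Sellers whose buyer is absent have $D_i=\pi_i$. By (2), the allocation is in the core.

Now take any $P$, and let $\theta q_s$ be the lowest price in block $s$. The sellers of that block contribute at least $\frac12(\theta-\frac14)^+$ to the gap. Buyer $b_s$ could buy $1/q_s$ units for a payoff of at least $1-\theta$, so she contributes at least $(\frac12-\theta)^+$. The sum is at least $1/8$, and so $\mathrm{Gap}(P)\ge L/8$.

Taking $r$ disjoint copies gives $r\le\nu\le2r$, $n=\Theta(r4^L)$ and a gap of at least $rL/8$. □

### 7.3 Proof of Theorem 4

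We follow the separation argument of Anderson [1978], adding a pruning step of a kind that is standard for expanders (see Krivelevich [2019]). Put $b=\beta+1$, $\kappa=e_+/e_-$ and $R=17kb\kappa e_+$. By the definition of $\beta$,

$$|T|\ge b\quad\Longrightarrow\quad|V\setminus N(T)|<b. \tag{9}$$

Let $Z_i=\{y-e^i:u_i(y)>u_i(x^i)\}\cup\{0\}$. We claim that $\sum_i\operatorname{conv}Z_i$ contains no point $z\le-R\mathbf 1$.

Given the claim, separation yields $p\ge0$ with $\sum_hp_h=1$ and $\sum_i\inf_{z\in Z_i}p\cdot z\ge-R$. With $p$ posted at every vertex, this says that $\sum_i(w_i-E_i)^+\le R$. Total wealth is at least $ne_-$, so Lemma 1 gives the theorem.

Suppose the claim fails at a point $z$. By the Shapley–Folkman lemma (Starr [1969]), $z=\sum_iz^i$ with every $z^i\in\operatorname{conv}Z_i$, and with $z^i\in Z_i$ for all but at most $k$ indices. Each $z^i$ is at least $-e_+\mathbf 1$. Discarding the exceptional terms and the zero terms leaves a set $S_0$ and preferred bundles $y^i$ with

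$$\sum_{i\in S_0}(e^i-y^i)\ge(R-ke_+)\mathbf 1.$$

In particular $n_0=|S_0|\ge16kb\kappa$. This coalition would block under free trade. We prune it until it can deliver the goods along edges.

Put $M=n_0/(8b)$. First remove each consumer who has $y^i_h>Me_-$ for some $h$. Since $\sum_{i\in S_0}y^i_h\le n_0e_+$, at most $8kb\kappa\le n_0/2$ consumers are removed. Call the remainder $S_1$.

Next let $T_0$ be a largest subset of $S_1$, possibly empty, with $|T_0|\le2b$ and $|N(T_0)\cap S_1|\le M|T_0|$. If $|T_0|\ge b$, then (9) would give $|N(T_0)\cap S_1|>n_0/2-b\ge n_0/4\ge M|T_0|$. So $|T_0|<b$.

Let $S=S_1\setminus T_0$, which is nonempty. Each removal lowered the surplus of each good by at most $e_+$, so

$$\sum_{i\in S}(e^i-y^i)\ge be_+\mathbf 1. \tag{10}$$

By the supply–demand theorem (Gale [1957]), $S$ can deliver the bundles $y^i$ provided that, for every good $h$ and every nonempty $T\subseteq S$,

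$$\sum_{i\in T}y^i_h\le\sum_{j\in N(T)\cap S}e^j_h.$$

If $|T|\ge b$, this follows from (9) and (10). If $|T|<b$, the maximality of $T_0$ gives

$$|N(T)\cap S|\ge|N(T\cup T_0)\cap S_1|-|N(T_0)\cap S_1|>M|T|.$$

The available supply then exceeds $Me_-|T|$, which is at least the demand. So $S$ blocks, a contradiction. □

### 7.4 Money as an Ordinary Good

Let $G$ be connected. Add a good that enters each utility linearly with coefficient 1, give each consumer more than $n$ units of it, and let $t_i$ be her net receipt. We check that this graphical economy behaves like the model of Section 4.

A consumer who does at least as well as she would alone has $t_i\ge-1$, since $0\le v_i\le1$. So the net payments in a core allocation, or in an improvement on an individually rational allocation, total at most $n$. A connected coalition can route these payments along a spanning tree, with each member paying out of her own endowment. Since $W$ is additive over connected components, only connected coalitions need be considered. The two models therefore have the same core.

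Money also has a single price at any graphical equilibrium. Let $T$ be the set of vertices at which its price is highest. Anyone who buys money from $T$ has her whole neighborhood in $T$. If $T\ne V$, connectivity makes these buyers a proper subset of $T$, so together they gain more than $n$ units. This is impossible, because each other consumer loses at most one.
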